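# Quantitative duality for trustable SHAP scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected SHAP scores are the Shapley values of the game in which a set of features wins if it suffices for a prediction. Létoffé, Huang and Marques-Silva proved that abductive and contrastive explanations, being hitting set duals, yield the same scores. However, computing these scores is #P-hard already for decision trees. This paper proves a quantitative form of the duality theorem. If no explanation of one kind has more than $r$ features, then the common score is a sum over the unions of at most $r$ explanations of the other kind, and the bound $r$ is sharp. As a result, for a decision tree with $L$ leaves whose abductive explanations have at most $r$ features, the exact scores take time $L^{2r}$ times a polynomial. More generally, given complete lists of explanations of size $N$, the scores take time $N^{O(\min\{r,\log N\})}$. Under the Exponential Time Hypothesis, both terms in this exponent are optimal up to constant factors, even for deciding whether two features of a decision tree are tied.

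## 1 Introduction

SHAP scores (Lundberg and Lee 2017) can give importance to features that occur in no explanation of a prediction. Létoffé, Huang, and Marques-Silva (2025) removed this defect by changing the characteristic function. They defined one score, $\mathsf{Sc}_A$, from abductive explanations (AXps), and another, $\mathsf{Sc}_C$, from contrastive explanations (CXps). Both vanish exactly on the irrelevant features. Their Theorem 1 states that games related by hitting set duality have equal Shapley values, and so $\mathsf{Sc}_A=\mathsf{Sc}_C$.

That theorem equates two sums with exponentially many terms, and it does not help to evaluate either one. The same work proves NP-hardness for d-DNNF classifiers, and its only tractable case for these scores is that of models given as tables. Huang and van Bremen (2026) proved #P-hardness for decision trees (DTs), even when no CXp has more than two features. This raises the question of whether duality also constrains the common value enough to compute it.

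**Contributions.** This paper answers the question, and determines the cost up to constant factors in the exponent. Let $N$ be the total number of features, AXps and CXps.

1. The duality theorem is strengthened (Theorem 1). If the AXps have at most $r$ features, then $\mathsf{Sc}_A$ and $\mathsf{Sc}_C$ equal one explicit sum over the unions of at most $r$ CXps. The same holds with AXps and CXps exchanged.
2. For each fixed $r$, the exact scores are computable in time polynomial in $N$ (Theorem 3). In particular, they are computable in polynomial time for DTs with AXps of bounded size (Corollary 1).
3. Under the Exponential Time Hypothesis (ETH), time $N^{\Omega(r)}$ is necessary, and time $N^{\Omega(\log N)}$ is necessary when $r$ is unrestricted (Theorem 2). This holds even if all the explanations are supplied. It also survives any change of the Shapley weights that keeps compliance with feature relevancy. Proposition 6 gives the upper bound matching the second lower bound.

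**Related work.** Marques-Silva, Huang, and Létoffé (2025) estimate corrected scores by sampling, and Létoffé, Huang, and Marques-Silva (2026) list exact computation as future work. Huang and van Bremen (2026) compute exact scores for DTs with model counters. Arenas, Rodriguez-Reveco, and Schild (2026) show that no score that is linear in the classifier vanishes exactly on the irrelevant features.

In voting theory, computing Shapley values from the minimal winning coalitions is #P-hard (Aziz 2008). Kirsch and Langner (2010) express these values by inclusion–exclusion over *all* subfamilies of minimal winning coalitions. Theirs is the closest earlier formula to Theorem 1. Provan and Ball (1984) study the related question of computing network reliability in time polynomial in the number of cuts or paths. When both dual families are given, the decision trees of Ehrenfeucht and Haussler (1989) give a sum with $m^{O(\log^2N)}$ terms, for $m$ features. Proposition 5 shows that such trees cannot give a polynomial bound, even for $r=2$.

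One dual family can be computed from the other in time $N^{o(\log N)}$ (Fredman and Khachiyan 1996). Under ETH, this cannot be done in time $N^{o(\sqrt{\log N/\log\log N})}$ (Kobayashi, Kurita, and Wasa 2026). Theorem 2 concerns the work left after both families are known. It shows that, under ETH, this work is harder than finding them.

Several earlier ideas enter the proofs. Proposition 2 adapts the argument that bounds query complexity by the product of the two certificate complexities (Blum and Impagliazzo 1987; Tardos 1989). The lower bound combines the iterated AND–OR formulas used by Jukna et al. (1999) with a twisted cycle in the style of Cai, Fürer, and Immerman (1992). Proposition 6 combines known theorems on communication complexity and on learning automata.

**Organization.** Section 2 fixes the notation, and Section 3 analyzes an example. Section 4 presents the stronger duality theorem, and Section 5 presents the complexity results. Proofs are in the Appendix.

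## 2 Preliminaries

**Explanation problems.** An explanation problem consists of a model on the features $\mathcal F=\{1,\dots,m\}$ and a point $\mathbf v$. A similarity predicate $\sigma(\mathbf x)$ tells whether the output at $\mathbf x$ counts as the same as the output at $\mathbf v$. This covers both classification and regression. We assume that $\sigma$ holds at $\mathbf v$ and fails at some point.

**Abductive and contrastive explanations.** A set $S\subseteq\mathcal F$ is a *weak AXp* if $\sigma$ holds at every point that agrees with $\mathbf v$ on $S$. It is a *weak CXp* if $\mathcal F\setminus S$ is not a weak AXp. The subset-minimal such sets are the AXps and the CXps, and they form the families $\mathbb A$ and $\mathbb C$. We write

$$n_A=|\mathbb A|,\quad n_C=|\mathbb C|,\quad r_A=\max_{A\in\mathbb A}|A|,\quad r_C=\max_{C\in\mathbb C}|C|,\quad N=m+n_A+n_C .$$

A feature is *relevant* if it belongs to some AXp. A score is *compliant* if, on every explanation problem, it is nonzero exactly on the relevant features.

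**Corrected SHAP scores.** Let $\upsilon_a$ and $\upsilon_c$ be the 0/1 indicators of the weak AXps and of the weak CXps. Put $\Delta_i(S;\upsilon)=\upsilon(S\cup\{i\})-\upsilon(S)$ and $\varsigma(s)=s!\,(m-s-1)!/m!$. Then

$$\mathsf{Sc}_A(i)=\sum_{S\subseteq\mathcal F\setminus\{i\}}\varsigma(|S|)\,\Delta_i(S;\upsilon_a), \tag{1}$$

and $\mathsf{Sc}_C$ is defined in the same way from $\upsilon_c$. Equivalently, the score is the mean of $\Delta_i(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random order of $\mathcal F$.

**Hitting set duality.** Each of $\mathbb A$ and $\mathbb C$ consists of the minimal hitting sets of the other (Ignatiev et al. 2020). Hence,

$$\upsilon_c(S)=1\iff S\text{ contains a CXp}\iff S\text{ meets every AXp}, \tag{2}$$

and symmetrically for $\upsilon_a$. We identify sets with their indicator vectors, and monotone terms and clauses with their sets of variables. Thus (2) gives a monotone DNF and a monotone CNF for $\upsilon_c$.

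Every pair of non-constant dual predicates comes from an explanation problem, by the following simple construction. (Huang and van Bremen (2026, Lemma 1) use the case of sets of size two.) Therefore, the results below apply to arbitrary dual pairs.

**Proposition 1.** *Let $\mathbb C$ be a nonempty family of nonempty, pairwise incomparable subsets of $\mathcal F$. One can build in polynomial time a boolean DT with at most $m|\mathbb C|+1$ leaves, and a point $\mathbf v$, whose CXps are the members of $\mathbb C$.*

**Dividends.** For a function $g$ on the subsets of a finite set $W$, let

$$\mathrm{top}(g)=\sum_{S\subseteq W}(-1)^{|W\setminus S|}g(S).$$

This is the coefficient of the product of all variables in the multilinear polynomial of $g$. The *dividend* $d(U)$ of $U\subseteq\mathcal F$ is $\mathrm{top}(g)$, where $g$ is the restriction of $\upsilon_c$ to the subsets of $U$ (Harsanyi 1959). Möbius inversion gives

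$$\upsilon_c(S)=\sum_{U\subseteq S}d(U). \tag{3}$$

By inclusion–exclusion, $d(U)$ is also the sum of $(-1)^{|\mathbb J|+1}$ over the nonempty subfamilies $\mathbb J\subseteq\mathbb C$ with union $U$.

**The Exponential Time Hypothesis.** Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs in at most three clauses. ETH implies that, for some $\delta>0$, satisfiability of sparse formulas with $n$ clauses cannot be decided in time $O(2^{\delta n})$. This follows from the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the linear-size reduction of Tovey (1984). Logarithms are in base 2.

## 3 Cancellations in Corrected SHAP Scores

**Case study.** Take features $p_1,\dots,p_n,q_1,\dots,q_n$, with $n\ge2$. Let the AXps be the pairs $\{p_i,q_i\}$ and the pairs $\{p_i,p_j\}$ with $i\ne j$. The CXps are then $P=\{p_1,\dots,p_n\}$ and the $n$ sets $C_i=(P\setminus\{p_i\})\cup\{q_i\}$. By Proposition 1, a DT with $O(n^2)$ leaves has these explanations.

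**Scores for the case study.** Every superset of $P$ is a union of CXps, so inclusion–exclusion involves at least $2^n$ distinct sets. Nevertheless, only $2n+1$ dividends are nonzero:

| $U$ | Size | $d(U)$ |
|---|---|---|
| $P$ | $n$ | $1$ |
| $C_i$ | $n$ | $1$ |
| $P\cup C_i$ | $n+1$ | $-1$ |

Sharing each dividend equally among its features gives the score $1/(n+1)$ to each $p_i$, and $1/(n(n+1))$ to each $q_i$.

**Analysis.** Each set in the table is a union of at most two CXps, and each AXp has two features. The next section shows that the second fact forces the first.

## 4 Quantitative Duality

**Covering by few terms.** The key step is a property of monotone boolean functions.

**Proposition 2.** *Let $g:2^W\to\{0,1\}$ have a monotone DNF with set of terms $\mathbb T$, and a monotone CNF whose clauses have at most $r$ variables. If $\mathrm{top}(g)\neq0$, then $W$ is a union of at most $r$ members of $\mathbb T$.*

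**The duality theorem.** Applying Proposition 2 to (2) yields the main result.

**Theorem 1.** *Let $\mathbb U$ be the family of nonempty unions of at most $r_A$ CXps, so that $|\mathbb U|\le n_C^{\,r_A}$. Then $d(U)=0$ for every $U\notin\mathbb U$, and*

$$d(U)=1-\sum_{V\in\mathbb U,\ V\subsetneq U}d(V)\qquad\text{for }U\in\mathbb U. \tag{4}$$

*Moreover, for every feature $i$,*

$$\mathsf{Sc}_A(i)=\mathsf{Sc}_C(i)=\sum_{U\in\mathbb U,\ i\in U}\frac{d(U)}{|U|}. \tag{5}$$

*The same holds with AXps and CXps exchanged, using the dividends of $\upsilon_a$.*

The first equality in (5) is the theorem of Létoffé, Huang, and Marques-Silva (2025). The expression of Shapley values through dividends is classical. The new content is that all dividends outside $\mathbb U$ vanish. This replaces up to $2^{n_C}$ terms by at most $n_C^{\,r_A}$, whatever the number of features and the sizes of the CXps.

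**Sharpness.** Neither the number of CXps in a union nor the exponent in the bound on the number of terms can be lowered.

**Proposition 3.** *For all $r,n\ge2$, there is an explanation problem with $r_A=r$ and $n_C=rn$ in which at least $(n_C/r)^r$ sets have nonzero dividends and are not unions of fewer than $r$ CXps.*

**Uses outside explainability.** Let $S$ contain each $i$ independently with probability $\pi_i$. By (3), $S$ is a weak CXp with probability $\sum_{U\in\mathbb U}d(U)\prod_{i\in U}\pi_i$. Hence, the reliability of a monotone system whose minimal cuts have bounded size is computable in polynomial time from its minimal paths. Likewise, let the AXps be the edges of a graph, so that the weak CXps are its vertex covers. Then the independent sets of any graph can be counted in polynomial time from the list of its maximal independent sets.

## 5 Complexity of Computing Corrected SHAP Scores

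**Intractable cases.** The lower bounds apply to a whole class of scores. A *size-weighted score* is obtained from (1) by replacing $\varsigma(s)$ with arbitrary real numbers $\omega_m(s)$. Both $\mathsf{Sc}_A$ and its Banzhaf analogue are compliant size-weighted scores.

**Proposition 4.** *Let $\varphi$ be a sparse formula with $n$ clauses, and let $k\ge2$ be a power of two with $k^2\le n$. In time $2^{O(n/k)}$ one can construct a boolean DT, a point $\mathbf v$, the complete lists $\mathbb A$ and $\mathbb C$, and two features $u_0,u_1$, such that:*

1. *$r_A\le4k+1$ and $N\le2^{O(n/k)}$;*
2. *for every compliant size-weighted score, $u_0$ and $u_1$ have equal scores iff $\varphi$ is unsatisfiable.*

*The implicit constants are absolute.*

The *tie problem* of a score takes as input a boolean DT, a point, both complete lists of explanations, and two features. It asks whether the two features have equal scores. We require the DT to have at most $mn_C+1$ leaves, so that the input has size polynomial in $N$.

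**Theorem 2.** *Assume ETH. There are constants $\gamma>0$ and $r_0$ such that, for every compliant size-weighted score:*

1. *for each fixed $r\ge r_0$, the tie problem restricted to $r_A\le r$ cannot be solved in time $O(N^{\gamma r})$;*
2. *the unrestricted tie problem cannot be solved in time $O(N^{\gamma\log N})$.*

The same bounds follow for computing $\mathsf{Sc}_A$ exactly, and for computing the ranking of features that it induces. In contrast, the aggregations of Biradar et al. (2024) take polynomial time once $\mathbb A$ is known. The score differences in the reduction can be very small, so Theorem 2 does not rule out approximation by sampling.

**Polynomial-time cases.** Theorem 1 gives an algorithm that matches the first lower bound. It needs only one of the two lists, and it need not be told the sizes of the sets in the other.

**Theorem 3.** *Given $\mathbb C$, all the scores $\mathsf{Sc}_A(i)=\mathsf{Sc}_C(i)$ can be computed exactly in deterministic time $n_C^{\,2r_A}\,\mathrm{poly}(m,n_C)$. Given $\mathbb A$, they can be computed in time $n_A^{\,2r_C}\,\mathrm{poly}(m,n_A)$.*

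The next result applies this to concrete models. Trees are assumed to test one feature per node. *Sample-based* explanations are those obtained when the points considered are limited to the rows of a dataset (Cooper and Amgoud 2023).

**Corollary 1.**

1. *For a decision or regression tree with $L$ leaves, the exact scores are computable in time $L^{2r_A}$ times a polynomial in the input size. The same holds for sample-based explanations over $L$ rows.*
2. *Fix $r$, and consider models for which weak AXps are recognizable in polynomial time, such as d-DNNF classifiers. On problems with $r_A\le r$, the exact scores are computable in time polynomial in $N$ and the input size. The same holds on problems with $r_C\le r$.*

Thus, for DTs, bounding the size of the AXps makes the scores tractable, whereas bounding the size of the CXps leaves them #P-hard (Huang and van Bremen 2026).

The cancellations in Theorem 1 achieve something that plain case splitting cannot. A *branching tree* for $\upsilon_a$ asks questions of the form "$i\in S$?" until $\upsilon_a(S)$ is determined.

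**Proposition 5.** *For every $k\ge1$, there is an explanation problem with $r_A=2$ and $N\le2^{O(k)}$ for which every branching tree has at least $2^{k^2}$ leaves.*

**Long explanations.** When both kinds of explanations are long, duality helps in another way. The two lists together allow any proposed weighted automaton for $\upsilon_a$ to be checked, and so a correct automaton can be learned. (Marzouk and de la Higuera (2024) compute ordinary SHAP scores for models given as weighted automata.)

**Proposition 6.** *Given $\mathbb A$ and $\mathbb C$, all the scores can be computed exactly in deterministic time $2^{O(\log(2n_A)\log(2n_C))}\,\mathrm{poly}(m)$.*

Given both lists, Theorem 3 and Proposition 6 yield the running time

$$N^{O(\min\{r_A,\ r_C,\ \log N\})}.$$

Exchanging $\mathbb A$ and $\mathbb C$ preserves $\mathsf{Sc}_A$. Hence, by Proposition 1, the first part of Theorem 2 also holds for $\mathsf{Sc}_A$ with $r_C$ in place of $r_A$. Under ETH, none of the three terms in the exponent can therefore be improved by more than a constant factor.

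## 6 Conclusions

Hitting set duality was known to make the abductive and contrastive SHAP scores equal. This paper shows that it also limits their structure: the size of the explanations of one kind bounds how many explanations of the other kind are needed to form each term of the score. This gives exact polynomial-time algorithms for decision trees and datasets whose AXps are all short. The structural bound is sharp unconditionally. The running times are optimal under ETH, up to constant factors in the exponent, which the paper does not determine.

## Appendix: Proofs

### Proof of Proposition 1

Let $\mathbf v=(1,\dots,1)$. Let the classifier output 0 at $\mathbf x$ iff $\{i:x_i=0\}\in\mathbb C$, and 1 otherwise. The tree tests $x_1,\dots,x_m$ in order. It stops with output 1 as soon as the prefix read extends to none of the $|\mathbb C|$ points with output 0. It has at most $m|\mathbb C|$ internal nodes.

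The output at $\mathbf v$ is 1. Changing only features of $S$ can give output 0 iff $S$ contains a member of $\mathbb C$. The minimal such sets are the members of $\mathbb C$. ∎

### Proof of Proposition 2

We use induction on $r\ge0$. If $W=\emptyset$, the empty union suffices. Let $W\neq\emptyset$. Constant functions then have top coefficient 0, so $g$ is not constant. In particular, $r\ge1$ and there is a term $T\in\mathbb T$. Since $g(T)=1$, the set $T$ meets every clause.

For $Z\subseteq T$, define $g_Z(S)=g(S\cup Z)$ on the subsets $S$ of $W\setminus T$. Splitting the sum that defines $\mathrm{top}(g)$ gives

$$\mathrm{top}(g)=\sum_{Z\subseteq T}(-1)^{|T\setminus Z|}\,\mathrm{top}(g_Z).$$

Hence $\mathrm{top}(g_Z)\ne0$ for some $Z$. The function $g_Z$ has:

- a monotone DNF with the terms $T'\setminus T$, for those $T'\in\mathbb T$ with $T'\cap T\subseteq Z$;
- a monotone CNF with the clauses $K\setminus T$, for those clauses $K$ of $g$ with $K\cap Z=\emptyset$.

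Because $T$ meets every clause of $g$, the new clauses have at most $r-1$ variables. By induction, $W\setminus T$ is a union of at most $r-1$ sets $T'\setminus T$ with $T'\in\mathbb T$. These terms $T'$, together with $T$, have union $W$. ∎

### Proof of Theorem 1

Every member of $\mathbb U$ is the union of an $r_A$-tuple of CXps, with repetitions allowed. This bounds $|\mathbb U|$.

Suppose that $d(U)\ne0$. Then $U\ne\emptyset$, since $\upsilon_c(\emptyset)=0$. By (2), the restriction of $\upsilon_c$ to the subsets of $U$ has a DNF whose terms are the CXps contained in $U$. It also has a CNF with the clauses $A\cap U$, for $A\in\mathbb A$, each of size at most $r_A$. Proposition 2 gives $U\in\mathbb U$.

Each $U\in\mathbb U$ contains a CXp, so $\upsilon_c(U)=1$. Taking $S=U$ in (3) proves (4).

Next, $\upsilon_a(S)=1-\upsilon_c(\mathcal F\setminus S)=\upsilon_c(\mathcal F)-\upsilon_c(\mathcal F\setminus S)$. Writing $[\cdot]$ for the 0/1 value of a statement, (3) gives

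$$\upsilon_c(S)=\sum_{U\in\mathbb U}d(U)\,[U\subseteq S],\qquad \upsilon_a(S)=\sum_{U\in\mathbb U}d(U)\,[U\cap S\neq\emptyset].$$

Consider a random order of the features. In the game $[U\subseteq S]$, feature $i$ contributes 1 if it is the last member of $U$, and 0 otherwise. In the game $[U\cap S\ne\emptyset]$, it contributes 1 if it is the first member of $U$, and 0 otherwise. Both events have probability $1/|U|$ when $i\in U$, and probability 0 when $i\notin U$. Linearity gives (5).

The argument uses only (2) and $\upsilon_a(S)=1-\upsilon_c(\mathcal F\setminus S)$. Both remain true when AXps and CXps are exchanged. ∎

### Proof of Proposition 3

Let the features be the tuples in $\{1,\dots,n\}^r$. For $1\le j\le r$ and $1\le e\le n$, let $C_{j,e}=\{x:x_j\neq e\}$. These $rn$ sets are distinct, nonempty and of equal size. By Proposition 1, they are the CXps of an explanation problem.

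Let $A$ be an AXp with $|A|\ge3$. By minimality, each $x\in A$ has a CXp $C_{j(x),e(x)}$ that meets $A$ only in $x$. Every other member of $A$ therefore has the value $e(x)$ in coordinate $j(x)$. Suppose that $j(x)=j(x')$ for distinct $x,x'\in A$. A third member of $A$ shows that $e(x)=e(x')$. The two CXps then coincide, which is impossible. So $j$ is injective on $A$, and $|A|\le r$. Since $r\ge2$, it follows that $r_A\le r$.

Now fix a feature $x$, and let $U=\mathcal F\setminus\{x\}$. The CXps contained in $U$ are exactly $C_{1,x_1},\dots,C_{r,x_r}$. Their union is $U$. If $C_{j,x_j}$ is omitted, the union misses the tuples that differ from $x$ only in coordinate $j$. Thus exactly one subfamily of $\mathbb C$ has union $U$, and it has $r$ members. Hence $d(U)=(-1)^{r+1}$.

There are $n^r$ choices of $x$. Finally, Theorem 1 forces $r_A\ge r$. ∎

### Proof of Proposition 4

Write $k=2^h$, $M=k^2$ and $\ell=\lceil n/M\rceil$. Then $k\ell\le2n/k$. Let $\#\varphi$ be the number of satisfying assignments to the variables that occur in $\varphi$.

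**Step 1: encoding the formula.** Split the clauses into $M$ nonempty groups of at most $\ell$ clauses each. Let $Q_j$ be the set of assignments to the variables of group $j$ that satisfy this group, so $|Q_j|\le8^\ell$. If some $Q_j$ is empty, then $\varphi$ is unsatisfiable. In that case, output the two-feature problem with $\mathbb C=\{\{u_0,u_1\}\}$, in which the features are tied.

Otherwise, form a graph on the disjoint union of the $Q_j$. Join two assignments if they disagree on some variable. Each $Q_j$ is a clique. The independent sets that meet every $Q_j$ thus have size $M$, and there are $\#\varphi$ of them.

Introduce a feature $y_\alpha$ for each vertex $\alpha$, and let $\Gamma(\alpha)$ be the set of its neighbors. Define

$$E_j=\bigvee_{\alpha\in Q_j}y_\alpha,\qquad B_j=\bigvee_{\alpha\in Q_j}\ \bigvee_{\beta\in\Gamma(\alpha)}(y_\alpha\wedge y_\beta).$$

Then $B_j\le E_j$. For $Y=\{\alpha:y_\alpha=1\}$, we have

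$$\prod_{j=1}^M(E_j-B_j)=[\,Y\text{ is independent and meets every }Q_j\,]. \tag{6}$$

A group shares variables with at most $6\ell$ other groups. So the DNF of $B_j$ has at most $(6\ell+1)64^\ell$ terms. Moreover, $B_j$ has the CNF

$$B_j=E_j\wedge\bigwedge_{\alpha\in Q_j}\ \bigvee_{\beta\in\Gamma(\alpha)}y_\beta ,$$

with at most $8^\ell+1$ clauses. To check this, suppose first that $B_j=0$. Then $Y$ avoids $Q_j$, or it avoids $\Gamma(\alpha)$ for some $\alpha\in Y\cap Q_j$, so a clause is false. Conversely, if $Y$ avoids $Q_j$, then $B_j=0$. If $Y$ avoids $\Gamma(\alpha)$ for some $\alpha\in Q_j$, then $Y\cap Q_j\subseteq\{\alpha\}$, because $Q_j$ is a clique, and again $B_j=0$.

**Step 2: the game.** For $j=1,\dots,M$, add a pair of features $(p_j,q_j)$, called *link* $j$. Indices are cyclic, so link $M+1$ is link 1. Put

$$P_j=(p_j\wedge p_{j+1})\vee(q_j\wedge q_{j+1}),\qquad X_j=(p_j\wedge q_{j+1})\vee(q_j\wedge p_{j+1}),$$

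$$z_j=(E_j\wedge P_j)\vee(B_j\wedge X_j),\qquad \tilde z_M=(E_M\wedge X_M)\vee(B_M\wedge P_M).$$

Let $R_0$ be a single variable. Let $R_{t+1}=(R_t\vee R_t)\wedge(R_t\vee R_t)$, where the four copies have disjoint variables. Then $R_h$ has $M$ inputs. On disjoint nonempty sets of variables, a conjunction multiplies top coefficients, and a disjunction multiplies them and changes the sign. Hence $\mathrm{top}(R_h)=1$.

With two more features $u_0,u_1$, define

$$f_0=R_h(z_1,\dots,z_M),\qquad f_1=R_h(z_1,\dots,z_{M-1},\tilde z_M),\qquad g=(u_0\wedge f_0)\vee(u_1\wedge f_1).$$

The function $g$ is monotone, with $g(\emptyset)=0$ and $g(\mathcal F)=1$.

**Step 3: sizes.** By Step 1, there is $K=2^{O(\ell)}$ with the following property. Each $z_j$, and also $\tilde z_M$, has a monotone CNF with at most $K$ clauses, and a monotone DNF with at most $K$ terms of size at most 4.

Expand $R_t$ on such inputs by distributivity. The numbers of terms and clauses are bounded by $\tau_t$ and $\kappa_t$, where

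$$\tau_0=\kappa_0=K,\qquad \tau_{t+1}=(2\tau_t)^2,\qquad \kappa_{t+1}=2\kappa_t^2 .$$

Thus $\tau_h=(4K)^k/4$ and $\kappa_h=(2K)^k/2$. The bound on the size of a term doubles at each level, and ends at $4k$.

So $g$ has a DNF with at most $2\tau_h$ terms of size at most $4k+1$, and a CNF with at most $(\kappa_h+1)^2$ clauses. Also, $m\le M(8^\ell+2)+2$. The numbers of terms, clauses and features are all $2^{O(k\ell)}=2^{O(n/k)}$.

Delete repeated and non-minimal terms and clauses, and apply Proposition 1 to the remaining clauses. The resulting problem has $\upsilon_a=g$. Its CXps are the remaining clauses, and its AXps are the remaining terms. This proves item 1. It also proves the time bound, since $n/k\ge\sqrt n$ absorbs factors polynomial in $n$.

**Step 4: cancellation.** Let $\mathcal G=\mathcal F\setminus\{u_0,u_1\}$. We claim that, for every $s$,

$$\sum_{S\subseteq\mathcal G,\ |S|=s}\bigl(f_0(S)-f_1(S)\bigr)=2\,\#\varphi\cdot[s=2M]. \tag{7}$$

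To *swap* a link is to exchange the values of its two features. Swapping both links $j$ and $j+1$ preserves $P_j$ and $X_j$. Swapping exactly one of them exchanges $P_j$ and $X_j$. Call a link *neutral* if its two features have equal values. If link $j$ or link $j+1$ is neutral, then $P_j=X_j$.

First consider the sets $S$ with a neutral link. Let $j$ be the least index of such a link, and obtain $S'$ by swapping links $1,\dots,j-1$. The map $S\mapsto S'$ is a size-preserving involution on these sets.

- If $j=1$, then $S'=S$ and $P_M=X_M$, so $z_M(S')=\tilde z_M(S)$.
- If $j>1$, then link 1 is swapped and link $M$ is not, so $z_M(S')=\tilde z_M(S)$. The value of $z_{j-1}$ is unchanged, because link $j$ is neutral. Every other $z_i$ has both or neither of its links swapped, and is also unchanged.

In both cases $f_0(S')=f_1(S)$. So these sets contribute 0 to (7).

In the remaining sets, each link has exactly one feature in $S$. Then $|S|=M+|Y|$, and exactly one of $P_j,X_j$ equals 1 for each $j$. The set $D=\{j:X_j=1\}$ records where the choice between $p$ and $q$ changes around the cycle. So $|D|$ is even, and every set $D$ of even size arises from exactly two settings of the links.

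Fix $Y$. For any $D\subseteq\{1,\dots,M\}$, let $\mathbf z^D$ have coordinate $B_j$ for $j\in D$, and coordinate $E_j$ otherwise. Then $f_0=R_h(\mathbf z^D)$ and $f_1=R_h(\mathbf z^{D\triangle\{M\}})$. Summing $f_0-f_1$ over the settings of the links gives

$$2\sum_{D\subseteq\{1,\dots,M\}}(-1)^{|D|}R_h(\mathbf z^D)=2\,\mathrm{top}(R_h)\prod_{j=1}^M(E_j-B_j).$$

For this equality, expand $R_h$ as a multilinear polynomial. A monomial that omits input $j$ cancels when $D$ is paired with $D\triangle\{j\}$. The full monomial gives the product. Now sum over $Y$, using (6) and $\mathrm{top}(R_h)=1$. Every contributing $Y$ has size $M$, which proves (7).

**Step 5: the scores.** For $S\subseteq\mathcal G$, the definition of $g$ gives

$$\Delta_{u_0}(S;g)-\Delta_{u_1}(S;g)=f_0(S)-f_1(S),$$

$$\Delta_{u_0}(S\cup\{u_1\};g)-\Delta_{u_1}(S\cup\{u_0\};g)=f_0(S)-f_1(S).$$

Let $\mathsf{Sc}$ be the score with weights $\omega_m$. By (7),

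$$\mathsf{Sc}(u_0)-\mathsf{Sc}(u_1)=2\bigl(\omega_m(2M)+\omega_m(2M+1)\bigr)\,\#\varphi .$$

It remains to show that compliance forces $\omega_m(s)+\omega_m(s+1)\ne0$ for $0\le s\le m-2$. Choose a set $Z$ of size $s$ and distinct features $i,j\notin Z$. Consider the game in which $S$ wins iff $Z\subseteq S$ and $S\not\subseteq Z\cup\{j\}$. It is monotone and non-constant, so by Proposition 1 it is the game $\upsilon_a$ of an explanation problem.

In this game, $\Delta_i(S)=1$ exactly for $S=Z$ and $S=Z\cup\{j\}$. So the score of $i$ is $\omega_m(s)+\omega_m(s+1)$. The set $Z\cup\{i\}$ is an AXp, so $i$ is relevant and this score is nonzero. This proves item 2. ∎

### Proof of Theorem 2

Choose $\lambda\ge1$ such that both $N$ and the running time in Proposition 4 are at most $2^{\lambda n/k}$. With $\delta$ as in Section 2, put $\gamma=\delta/(16\lambda^2)$ and $r_0=\max\{9,\lceil16\lambda/\delta\rceil\}$.

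1. Fix $r\ge r_0$. Let $k$ be the largest power of two with $4k+1\le r$. Then $k\ge2$ and $r\le8k$, so $k\ge2\lambda/\delta$. For $n\ge k^2$, the reduction takes time at most $2^{\delta n/2}$ and gives $r_A\le r$. Also, $N^{\gamma r}\le2^{8\gamma\lambda n}\le2^{\delta n/2}$.
2. For $n\ge4$, let $k$ be the largest power of two with $k^2\le n$. Then $n/k\le2\sqrt n$. The reduction takes time $2^{O(\sqrt n)}$, and $N^{\gamma\log N}\le2^{4\gamma\lambda^2n}=2^{\delta n/4}$.

In either case, an algorithm with the stated running time would decide satisfiability of sparse formulas in time $O(2^{\delta n})$. This contradicts ETH. ∎

### Proof of Theorem 3

By symmetry, it suffices to treat the case where $\mathbb C$ is given. We first compute $r_A$, using a criterion of Berge and Duchet (1975):

> $r_A\le t$ iff, for any $t+1$ distinct CXps, the set $W$ of features lying in at least two of them contains a CXp.

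For completeness, we prove it. Suppose that an AXp $A$ has more than $t$ features. For $t+1$ of these features, choose a CXp that meets $A$ only in that feature. The resulting $W$ is disjoint from $A$, so it contains no CXp. Conversely, suppose that $W$ contains no CXp. Then $\mathcal F\setminus W$ contains an AXp. This AXp meets all $t+1$ chosen CXps, and each of its features lies in at most one of them. So it has more than $t$ features.

Testing $t=1,2,\dots$ finds $r_A$ in time $n_C^{\,r_A+1}\,\mathrm{poly}(m,n_C)$. Next, list $\mathbb U$ without repetitions, in order of increasing size. Evaluate (4) with at most $|\mathbb U|^2$ inclusion tests and additions, and then evaluate (5).

By definition, $|d(U)|\le2^m$, and the fractions in (5) have the common denominator $m!$. So all numbers have polynomially many bits. ∎

### Proof of Corollary 1

1. Consider each reachable leaf whose output is not similar to the output at $\mathbf v$. Record the set of features on which $\mathbf v$ violates the path to that leaf. The leaf can be reached by changing only features of $S$ iff $S$ contains this set. So the CXps are the minimal recorded sets, and $n_C\le L$ (see Huang et al. 2021). For a dataset, record instead the features on which $\mathbf v$ differs from each row with a dissimilar output. In both cases, apply Theorem 3.
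2. If $r_A\le r$, testing all sets of size at most $r$ finds $\mathbb A$. For fixed $r$, the minimal hitting sets of a family of sets of size at most $r$ can be listed in time polynomial in the combined input and output size (Eiter and Gottlob 1995). This gives $\mathbb C$, and Theorem 3 applies. The case $r_C\le r$ is symmetric. ∎

### Proof of Proposition 5

Let $n=2^k$. Let the AXps be the edges of $k$ disjoint copies of the complete bipartite graph $K_{n,n}$. A CXp chooses one whole side from each copy. Thus $m=2kn$, $n_A=kn^2$ and $n_C=2^k$.

Fix a branching tree and a tuple $(t_1,\dots,t_k)\in\{1,\dots,n\}^k$. We may assume that no path repeats a question. Answer "yes" to the $t_j$-th question about copy $j$, and "no" to all other questions.

The features answered "yes" contain no edge, so the leaf reached has value 0. At such a leaf, a whole side of each copy must have been answered "no". Hence at least $n$ questions were asked about each copy, and the path determines every $t_j$. Distinct tuples therefore reach distinct leaves, and there are $n^k=2^{k^2}$ tuples. ∎

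### Proof of Proposition 6

A weighted automaton with $\rho$ states over a field consists of two $\rho\times\rho$ matrices $H_0,H_1$ and two vectors $\mathbf a,\mathbf b$. It maps the binary word $x_1\cdots x_t$ to $\mathbf a^{\top}H_{x_1}\cdots H_{x_t}\mathbf b$. We use three published results.

- **(F1)** Suppose that the ones of a 0/1 matrix are covered by $s\ge1$ all-one submatrices, and its zeros by $t\ge1$ all-zero submatrices. Then its deterministic communication complexity is $O(\log(2s)\log(2t))$ (Aho, Ullman, and Yannakakis 1983). Consequently, its rank over any field is $2^{O(\log(2s)\log(2t))}$.
- **(F2)** Let $f$ map binary words to a field, and let the Hankel matrix $(f(xy))_{x,y}$ have rank $\rho$. An automaton for $f$ with at most $\rho$ states can be learned deterministically from evaluations of $f$ and equivalence queries. Such a query proposes an automaton with at most $\rho$ states, and receives a counterexample if there is one. The numbers of queries and field operations are polynomial in $\rho$ and the length of the longest counterexample (Beimel et al. 2000).
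- **(F3)** With polynomially many field operations, one can decide whether an automaton computes the zero function. If it does not, one can find a word with nonzero value whose length is less than the number of states. This is the standard basis computation going back to Schützenberger (1961).

Fix one of the first $m$ primes, and work modulo this prime. Let $f$ equal $\upsilon_a$ on words of length $m$, and 0 on all other words.

The nonzero entries of the Hankel matrix of $f$ lie in the $m+1$ blocks with $|x|=j$ and $|y|=m-j$. In each block, the condition $A\subseteq S$, for an AXp $A$, defines an all-one submatrix. The condition $C\cap S=\emptyset$, for a CXp $C$, defines an all-zero submatrix. By duality, these submatrices cover the block. So (F1) gives

$$\rho\le(m+1)\,2^{O(\log(2n_A)\log(2n_C))}.$$

We now run (F2). Evaluations of $f$ are answered from $\mathbb A$. By duality, a proposed automaton computes $f$ iff its function $f'$ passes the following tests:

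- $f'$ vanishes on the words of length other than $m$;
- for each AXp $A$, the function $f'-1$ vanishes on the words of length $m$ that have ones throughout $A$;
- for each CXp $C$, the function $f'$ vanishes on the words of length $m$ that have zeros throughout $C$.

Each of these sets of words is recognized by a deterministic finite automaton with at most $m+2$ states. Take its product with an automaton for $f'$ or $f'-1$, and apply (F3). The test either passes or yields a counterexample of length $O(m\rho)$. So an automaton for $f$ is obtained in time polynomial in $N$ and $\rho$.

For this automaton and an indeterminate $\xi$, modulo the chosen prime,

$$\sum_{S\subseteq\mathcal F\setminus\{i\}}\Delta_i(S;\upsilon_a)\,\xi^{|S|}=\mathbf a^{\top}(H_0+\xi H_1)^{i-1}(H_1-H_0)(H_0+\xi H_1)^{m-i}\,\mathbf b .$$

Over the integers, the coefficients on the left lie between 0 and $2^{m-1}$. The product of the first $m$ primes is at least $2^m$. Repeating the computation for each of these primes therefore recovers the coefficients by the Chinese remainder theorem. Equation (1) then gives the scores. ∎
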